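# A threshold for the exact recovery of finite Markov chains from oblivious outliers, and a bootstrap for contaminated Harris chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each observation of an i.i.d. sample is replaced by an outlier with probability $\varepsilon$, a worst-case bias of order $\varepsilon$ is unavoidable. We show that Markov dependence can remove this bias entirely. Consider a stationary, irreducible, aperiodic finite chain with invertible transition matrix. Its observations are replaced independently, with unknown probability $\varepsilon$, by the terms of an arbitrary sequence that is independent of the chain and of the replacement times. Below a positive threshold $\varepsilon_0$, which depends on the chain, a tuning-free estimator recovers the chain and $\varepsilon$ at rate $(\log n/\sqrt n)^{1-\log\varepsilon_0/\log\varepsilon}$. For transition matrices close to the uniform one, we prove a lower bound with an exponent of the same form, and the bias of order $\varepsilon$ returns above a second threshold. We also treat geometrically ergodic Harris chains under stationary, finitely dependent contamination. Under a rank condition and a rate condition on a pilot estimator, we obtain root-$n$ uniform central limit theorems, centred at the clean invariant law, together with their bootstrap versions, for every $\varepsilon<1$.

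**MSC:** Primary 62M05, 62G35; secondary 62G09, 60J05.

**Keywords:** Markov chains, robustness, replacement outliers, cumulants, transfer operators, bootstrap, Fréchet differentiability.

## 1. Introduction

In the contamination model of Huber (1964), each observation of an i.i.d. sample is replaced by an outlier with probability $\varepsilon$. Two laws at total variation distance at most $\varepsilon/(1-\varepsilon)$ can then produce identically distributed data. Hence no estimator of the law has worst-case error of smaller order than $\varepsilon$, however large the sample (see Chen, Gao and Ren (2018)). Robust statistics accepts this bias and tries to keep it small.

The theory for dependent data has followed the same programme. Künsch (1984) and Martin and Yohai (1986) measured the bias through influence functions, the latter in a model with isolated or patchy replacement outliers. Bertail, Clémençon and Tressou (2015) defined influence functions on the regeneration blocks of a Harris chain. Building on the regenerative bootstrap of Bertail and Clémençon (2006), Ciołek (2016) studied bootstrap uniform central limit theorems for Fréchet differentiable functionals, and Choi and Ciołek (2025) gave non-asymptotic bootstrap approximations for suprema. These limit theorems concern clean data. For contaminated Markov data, the bounds of Lecestre (2023) and of Maity and Mitra (2025) contain a contamination term that does not vanish with the sample size.

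This paper asks whether the bias is really necessary for a Markov chain. Our main result, Theorem 4.1, shows that it is not. Let the chain be finite, irreducible and aperiodic, with invertible transition matrix, and let its observations be replaced at independent random times. The outliers may be deterministic, nonstationary or dependent at any range. We require only that they be *oblivious*, that is, independent of the chain and of the replacement times. Then the chain can be estimated consistently whenever $\varepsilon$ is below a positive threshold. For two states, invertibility means precisely that the chain is not i.i.d.

Theorem 4.2 shows that the threshold is real. For chains close to the uniform i.i.d. sequence, the bias of order $\varepsilon$ reappears at larger $\varepsilon$. For such chains, when invertible, the two theorems give the local minimax rate $n^{-1/2+\Theta(1/\log(1/\varepsilon))}$ for small $\varepsilon$.

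If the contamination is stationary and finitely dependent, as for patches of fixed length, we can treat general state spaces and every $\varepsilon<1$. Under geometric ergodicity, a rank condition and a rate condition on a pilot estimator, Theorem 5.3 gives a uniform central limit theorem around the clean invariant law over countable bounded VC classes. It also gives the bootstrap version and covers Fréchet differentiable functionals. The pilot condition holds for positive $C^s$ transition densities on $[0,1]^d$ with $s>d/2$, whatever the law of the outliers.

The closest earlier results identify latent structure from conditional independence. They include Hu and Schennach (2008), Allman, Matias and Rhodes (2009), Gassiat, Le Corff and Lehéricy (2020) and, for symmetric replacement noise on trees, Katiyar et al. (2022). Section 5 uses their idea of looking at three observations, together with an orthogonal estimating equation as in Chernozhukov et al. (2018). That idea needs the noise at different times to be independent, so it does not apply to arbitrary outliers. Consistency under oblivious outliers is known in linear regression (Bhatia et al. (2017)), where it comes from the randomness of the design. To our knowledge, Theorem 4.1 is the first result of this kind for the law of a Markov chain. Its proof combines Appell products (see Avram and Taqqu (1987)), transfer operators on holomorphic functions (Ruelle (1976)) and a Lie algebra argument.

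Section 2 defines the models. Section 3 introduces the estimator and the statistics used to analyse it. Section 4 proves the threshold theorem and the lower bound, and Section 5 treats Harris chains and the bootstrap. Two auxiliary proofs are deferred to the Appendix.

## 2. Preliminaries

Let $X=(X_t)$ be a stationary Markov chain on $E$ with transition probability $\Pi$ and invariant law $\mu$. The letter $C$ denotes constants that may change from line to line.

### 2.1. Replacement outliers

We observe $Y_1,\dots,Y_n$, where
$$Y_t=X_t\ \text{ if } Z_t=0,\qquad Y_t=W_t\ \text{ if } Z_t=1.$$
We write $\varepsilon=\mathbb P(Z_t=1)$ and $a=1-\varepsilon$.

**Model A (arbitrary outliers).** The space is $E=\{1,\dots,q\}$ with $q\ge2$. The $Z_t$ are i.i.d., the sequences $X$, $Z$, $W$ are independent, and the law of $W$ is arbitrary.

**Model B (short-memory outliers).** The space $E$ is Polish and $\varepsilon<1$. The sequence $(Z_t,W_t)_{t\in\mathbb Z}$ is stationary and independent of $X$. For a known $m\ge1$, its past up to time $0$ is independent of its future from time $m$.

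Until Section 5 we work in Model A. Measures are row vectors, functions are column vectors, and $\mathbf 1$ is the constant function. We put $\ell=(1,-1,0,\dots,0)$.

**Definition 2.1.** A transition matrix is *admissible* if it is irreducible, aperiodic and invertible.

A *parameter* $\theta$ is a triple $(a,\Pi,\mu)$ with $a\in[0,1]$, $\Pi$ stochastic and $\mu$ an invariant law. Near an admissible matrix, $\mu$ is determined by $\Pi$ and we write $\theta=(a,\Pi)$. The Euclidean distance between the pairs $(a,\Pi)$ is denoted by $|\theta-\theta'|$.

### 2.2. Cumulants of the contaminated chain

Let $A$ be a finite set of times and let $g_t$, $t\in A$, be functions on $E$. Integrating out $Z$ replaces $g_t(Y_t)$ by $ag_t(X_t)+\varepsilon g_t(W_t)$. Hence, modulo the squares $z_t^2$,
$$\mathbb E\prod_{t\in A}\bigl(1+z_tg_t(Y_t)\bigr)\equiv\mathbb E\prod_{t\in A}\bigl(1+az_tg_t(X_t)\bigr)\;\mathbb E\prod_{t\in A}\bigl(1+\varepsilon z_tg_t(W_t)\bigr).\tag{2.1}$$

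Write $\partial_t=\partial/\partial z_t$ and $\partial_A=\prod_{t\in A}\partial_t$. The cumulants of a process $X$ are
$$\kappa_A^X(y)=\partial_A\log\mathbb E\prod_{t\in A}\bigl(1+z_t\mathbb I\{X_t=y_t\}\bigr)\Big|_{z=0},\qquad y\in E^A.$$
They determine the law through
$$\mathbb P(X_A=y)=\sum_{\pi}\prod_{B\in\pi}\kappa^X_B(y_B),\tag{2.2}$$
where $\pi$ runs over the partitions of $A$. If $|A|\ge2$, then $\kappa_A^X$ sums to zero in each coordinate. By (2.1),
$$\kappa_A^Y=a^{|A|}\kappa^X_A+\varepsilon^{|A|}\kappa^W_A.\tag{2.3}$$

This suggests that the outliers are negligible at high orders. However, cumulants of order $k$ of an arbitrary process can grow factorially in $k$, which overwhelms $\varepsilon^k$. We shall instead use statistics whose means can be controlled for each fixed sequence of outliers.

## 3. Decontamination methods for finite chains

### 3.1. The least contamination estimator

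For $w\in E^L$, let $\mathbb P_{\theta,w}$ be the law of $(Y_1,\dots,Y_L)$ when $(W_1,\dots,W_L)=w$. Let $\mathcal M_L(\theta)$ be the convex hull of these laws. Distances between laws are taken in $\ell^1$.

**Algorithm 3.1.**

1. For each $L\le n$, cut the data into $\lfloor n/L\rfloor$ consecutive words of length $L$, and let $\hat P_L$ be their empirical law.
2. Call $\theta$ feasible if $q^{-2L}\operatorname{dist}(\hat P_L,\mathcal M_L(\theta))\le\log n/\sqrt n$ for all $L\le n$.
3. Return a feasible parameter $\hat\theta_n$ with the smallest contamination rate.

The feasible set is compact. It is nonempty because every parameter with $\varepsilon=1$ is feasible. The corresponding distance between parameters is
$$\Delta(\theta,\theta')=\sup_{L\ge1}q^{-2L}\operatorname{dist}\bigl(\mathcal M_L(\theta),\mathcal M_L(\theta')\bigr)\le1.$$

### 3.2. Preliminary results

Fix an admissible $\Pi_0$ with invariant law $\mu_0$, and put $\theta_0=(1,\Pi_0)$. We allow $\theta=(a,\Pi)$ to be complex, subject to $\Pi\mathbf 1=\mathbf 1$. Near $\theta_0$ there is a unique invariant vector $\mu_\theta$ of mass one, and it is holomorphic in $\theta$.

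Choose a norm on complex vectors of mass zero for which $\Pi_0$ is a strict contraction. Let $\Omega_\rho$ be the open ball of radius $\rho$ around $\mu_0$ in $\{\nu:\nu\mathbf 1=1\}$. For some $\sigma>0$ and all $\theta$ in a complex neighbourhood $\mathcal U$ of $\theta_0$,
$$\mu_\theta\in\Omega_{1-\sigma},\qquad\Omega_{1+\sigma}\Pi\subset\Omega_{1-\sigma}.\tag{3.1}$$

A *probe* of length $L$ is a sequence $(g_1,\dots,g_L)$ in which each entry is either blank or a function $E\to[-1,1]$. Let $A$ be its set of non-blank positions. Put $D_t=\operatorname{diag}(g_t)$, with $D_t=0$ at a blank, and
$$F_\theta(z)=\mu_\theta(I+az_1D_1)\Pi\cdots(I+az_LD_L)\Pi\,\mathbf 1 .$$
This is the first factor on the right of (2.1). Define
$$\phi_\theta(y)=\partial_A\frac{\prod_{t\in A}(1+z_tg_t(y_t))}{F_\theta(z)}\bigg|_{z=0},\qquad\Psi(\theta;\varepsilon',w)=\prod_{t\in A}\bigl(\partial_t+\varepsilon'g_t(w_t)\bigr)\log F_\theta\Big|_{z=0}.$$

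A *test* is a formal real linear combination of probes of the same length. Its *size* is the sum of the absolute values of its coefficients. We extend $\phi_\theta$ and $\Psi$ linearly to tests, and concatenate tests bilinearly. The derivative $\partial_v$ is taken in $\theta$ in the direction $v$, with $\varepsilon'$ and $w$ held fixed.

**Lemma 3.2.** *Let $\theta$ and $\theta'=\theta+\delta v$, with $|v|=1$, be parameters in a small enough neighbourhood of $\theta_0$, with contamination rates $\varepsilon$ and $\varepsilon'$. For every probe of length $L$ and every $w\in E^L$,*
$$|\phi_\theta|\le C^L,\qquad|\mathbb E_{\theta,w}\phi_\theta|\le\varepsilon^{|A|},\qquad\bigl|\mathbb E_{\theta',w}\phi_\theta-\delta\,\partial_v\Psi(\theta;\varepsilon',w)\bigr|\le\varepsilon'^{\,|A|}+C^L\delta^2,$$
*where $C$ depends only on $\Pi_0$.*

*Proof.* We have $F_\theta=\prod_t(1+az_t\nu_tD_t\mathbf 1)$, where
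$$\nu_1=\mu_\theta,\qquad\nu_{t+1}=\frac{\nu_t(I+az_tD_t)\Pi}{1+az_t\nu_tD_t\mathbf 1}.\tag{3.2}$$
By (3.1), there is $r_0>0$, independent of $L$, with the following property. If all $|z_t|\le r_0$ and $\theta\in\mathcal U$, then every $\nu_t$ lies in $\Omega_1$ and every factor of $F_\theta$ is within $1/2$ of $1$. Thus $|\log F_\theta|\le L$ on this set, and Cauchy's estimate gives the first bound.

By (2.1),
$$\mathbb E_{\theta',w}\phi_\theta=\prod_{t\in A}\bigl(\partial_t+\varepsilon'g_t(w_t)\bigr)\frac{F_{\theta'}}{F_\theta}\bigg|_{z=0}.$$
Taking $\theta'=\theta$ gives the second bound. Cauchy's estimate in $\theta$ gives $F_{\theta'}/F_\theta=1+\delta\,\partial_v\log F_\theta+O(C^L\delta^2)$ on the polydisc. Cauchy's estimate in $z$ then gives the third bound. ∎

We need a test for which $\partial_v\Psi$ is positive for *every* $w$. Otherwise a random sequence of outliers could cancel it. The construction rests on an algebraic fact, proved in the Appendix.

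**Lemma 3.3.** *Let $\Pi$ be admissible and let $(\dot a,\dot\Pi)\ne0$ be real, with $\dot\Pi\mathbf 1=0$. Over $\mathbb R[\eta]/(\eta^2)$, put $\tilde\Pi=\Pi+\eta\dot\Pi$. The real Lie algebra generated by the matrices*
$$(1+\eta\dot a)\,\tilde\Pi^tD\tilde\Pi^{-t},\qquad t\ge0,\quad D\text{ real, diagonal and traceless},\tag{3.3}$$
*is $\mathfrak{sl}_q(\mathbb R)\oplus\eta\,\mathfrak{sl}_q(\mathbb R)$.*

**Proposition 3.4.** *Let $v_0$ be a real unit direction. There are tests $h$ and $r$ of length one, and a test $G$ of some length $N$ containing no entirely blank probe, with the following property. The concatenation $G_k=h\,G\cdots G\,r$, with $k$ copies of $G$, satisfies*
$$\partial_v\Psi(\theta;\varepsilon',w)\ge2^{-k}$$
*for all $k\ge1$, all $w\in E^{kN+2}$, and all real $(\theta,v,\varepsilon')$ in a neighbourhood of $(\theta_0,v_0,0)$ that does not depend on $k$ or $w$.*

*Proof.* **Step 1: transfer operators.** Let $\mathcal H$ be the real Banach space of bounded holomorphic functions on $\Omega_1$ that are real at real points. Extend its elements by $f(c\nu)=f(\nu)$. Put $\Lambda(\nu)=\log(\nu\mathbf 1)$, and give $\mathcal B=\mathbb R\Lambda\oplus\mathcal H$ the norm
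$$\|c\Lambda+f\|=S|c|+\|f\|_\infty,$$
where $S\ge1$ will be chosen later. For a real matrix $B$, define
$$\mathcal C_\theta f(\nu)=f(\nu\Pi),\qquad\mathcal D(B)f(\nu)=df(\nu)[\nu B].$$

For $f\in\mathcal H$, (3.1) shows that $f(\nu\Pi)$ is bounded and holomorphic on $\Omega_{1+\sigma}\times\mathcal U$. Also $\mathcal C_\theta\Lambda=\Lambda$ and $\mathcal D(B)\Lambda\in\mathcal H$. By Cauchy's estimates, $\mathcal C_\theta$ and $\mathcal D(B)\mathcal C_\theta$ are bounded on $\mathcal B$ and smooth in $\theta$ in operator norm. Direct differentiation gives
$$[\mathcal D(B),\mathcal D(B')]=\mathcal D([B,B']),\qquad\mathcal C_\theta\mathcal D(B)=\mathcal D(\Pi B\Pi^{-1})\mathcal C_\theta,\qquad\mathcal D(I)|_{\mathcal H}=0.\tag{3.4}$$

The chain rule shows that, for a probe,
$$\Psi=(\mathcal S_1\cdots\mathcal S_L\Lambda)(\mu_\theta).$$
Here $\mathcal S_t=\mathcal C_\theta$ at a blank, and $\mathcal S_t=(a\mathcal D(D_t)+\varepsilon'g_t(w_t))\mathcal C_\theta$ otherwise. By linearity, each test defines an operator $\mathcal T$, depending on $\theta$, $\varepsilon'$ and $w$.

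**Step 2: prescribing an operator and its derivative.** We claim that for all large $N$ and all real matrices $B,B'$, some test of length $N$ without an entirely blank probe satisfies
$$\mathcal T=\mathcal D(B)\mathcal C_{\theta}^N,\qquad\partial_{v_0}\mathcal T=\mathcal D(B')\mathcal C_\theta^N+\mathcal D(B)\,\partial_{v_0}(\mathcal C_\theta^N)\tag{3.5}$$
on $\mathcal H$, at $\theta=\theta_0$ and $\varepsilon'=0$.

At $\varepsilon'=0$, a probe with diagonal matrices $D^{(1)},\dots,D^{(j)}$ at positions $t_1+1<\dots<t_j+1$ gives, by (3.4), the operator
$$\prod_{i=1}^j\mathcal D\bigl(a\Pi^{t_i}D^{(i)}\Pi^{-t_i}\bigr)\;\mathcal C_\theta^N .$$
Record the value at $\theta_0$ and the derivative along $v_0$ as "value $+\,\eta\,\cdot$ derivative". The arguments of $\mathcal D$ then become the matrices (3.3). By Lemma 3.3 and (3.4), $\mathcal D(B)+\eta\mathcal D(B')$ is a real linear combination of nonempty products of this kind, although the times $t_i$ need not be ordered.

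Conjugation by $\tilde\Pi$ is an invertible linear map of a real space of dimension $p=2(q^2-1)$. By the Cayley–Hamilton theorem, each of its powers is a linear combination of any $p$ consecutive powers. We may therefore move $t_i$ into $[(i-1)p,ip)$, which orders the times. Doing this for a basis of the pairs $(B,B')$ gives a bound on the times that is independent of $B$ and $B'$. This proves the claim.

**Step 3: an operator close to rank one.** Let $r=\mathbb I_{\{1\}}$ and define
$$x(\nu)=\frac{\nu r}{\nu\mathbf 1},\qquad\lambda(f)=df(\mu_0)[\ell],\qquad\mathcal Ef=\lambda(f)\,x .$$
Then $\lambda(x)=1$ and $\lambda(\Lambda)=0$. The norms of $x$ and $\lambda$ do not depend on $S$. Choose $h$ with $\mu_0\operatorname{diag}(h)\Pi_0=\ell$; it is a multiple of a probe.

All probes in a test have the same length, so each copy of $G$ meets a fixed segment of $w$. For $G_k$ we therefore have
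$$\Psi=\lambda_*\mathcal T_1\cdots\mathcal T_k\,x_*,$$
where $\mathcal T_i$ is the operator of $G$ on the $i$-th segment, and
$$x_*=ax+\varepsilon'r(w_{kN+2})\Lambda,\qquad\lambda_*(f)=\Bigl(\bigl(a\mathcal D(\operatorname{diag}h)+\varepsilon'h(w_1)\bigr)\mathcal C_\theta f\Bigr)(\mu_\theta).$$
At $(\theta,\varepsilon')=(\theta_0,0)$ these equal $x$ and $\lambda$. Their derivatives in $\theta$ are bounded independently of $S$ and $G$.

Let $\tau>0$. We claim that we can choose an arbitrarily large $M$, a test $G$, a weight $S$ and a neighbourhood of $(\theta_0,v_0,0)$ on which, for all $w$,
$$\|x_*-x\|,\quad\|\lambda_*-\lambda\|,\quad\|\mathcal T_i-\mathcal E\|,\quad\|M^{-1}\partial_v\mathcal T_i-\mathcal E\|\ \le\ \tau.\tag{3.6}$$

Apply (3.5) with $B=r\ell\Pi_0^{-N}$ and $B'=MB$. For $f\in\mathcal H$ and $\nu\in\Omega_1$,
$$\mathcal Tf(\nu)=(\nu r)\,df(\nu\Pi_0^N)[\ell].$$
Since $\nu\Pi_0^N\to\mu_0$ uniformly on $\Omega_1$, this operator tends to $\mathcal E$ in norm on $\mathcal H$. Fix $N$ large. The derivative in (3.5) equals $M\mathcal T$ plus an operator that does not depend on $M$. Fix $M$ large, which fixes $G$.

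At $\varepsilon'=0$, both $\mathcal T\Lambda$ and $\partial_{v_0}\mathcal T\Lambda$ belong to $\mathcal H$, since every probe in $G$ has a non-blank entry. Their contribution to the operator norms is thus $O(1/S)$. Fix $S$ large. Each operator involves only finitely many values of $w$, so (3.6) follows by continuity.

**Step 4: positivity.** Choose $\tau_0\le1$ such that $\lambda'(y)$ and $\lambda'(Ty)$ lie in $[1/2,2]$ whenever $y,\lambda',T$ are within $\tau_0$ of $x,\lambda,\mathcal E$. Use (3.6) with $\tau=\tau_0/(2+2\|x\|+2\|\lambda\|)$.

If $\|y-x\|\le\tau_0$, then
$$\mathcal T_iy=\lambda(y)x+(\mathcal T_i-\mathcal E)y=\lambda(y)\,y',\qquad\|y'-x\|\le\tau_0,\quad\lambda(y)\ge\tfrac12.$$
The same holds for functionals. Hence every $\mathcal T_i\cdots\mathcal T_kx_*$ is a positive multiple of a vector within $\tau_0$ of $x$. Likewise, every $\lambda_*\mathcal T_1\cdots\mathcal T_i$ is a positive multiple of a functional within $\tau_0$ of $\lambda$. It also follows that $\Psi\ge2^{-k-1}$.

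Now differentiate the product. By (3.6), each of the $k$ terms containing some $\partial_v\mathcal T_i$ is at least $M\Psi/4$. Each of the two boundary terms is at most $C_1\Psi$ in absolute value, with $C_1$ independent of $M$. Taking $M\ge8C_1+8$ gives $\partial_v\Psi\ge2\Psi\ge2^{-k}$. ∎

## 4. Exact recovery under arbitrary outliers

### 4.1. Main asymptotic results

For $0<\varepsilon,b<1$, put
$$\alpha(\varepsilon,b)=\Bigl(1-\frac{\log b}{\log\varepsilon}\Bigr)_+ .$$
This exponent is positive exactly when $\varepsilon<b$, and it tends to $1$ as $\varepsilon\to0$.

**Theorem 4.1.** *Consider Model A, and let $\mathcal K$ be a compact set of admissible matrices. There are $\varepsilon_0\in(0,1)$ and $C$, depending only on $\mathcal K$, such that the following hold whenever $\Pi\in\mathcal K$.*

*(i) Let $\theta'$ be any parameter, and suppose $\varepsilon,\varepsilon'\le\bar\varepsilon$ with $0<\bar\varepsilon<\varepsilon_0$. Then*
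$$|\theta-\theta'|+\|\mu-\mu'\|_1\le C\,\Delta(\theta,\theta')^{\alpha(\bar\varepsilon,\varepsilon_0)}.$$
*In particular, if the two parameters give the same law of $Y$, for any two laws of the outliers, then they are equal.*

*(ii) If $0<\varepsilon<\varepsilon_0$ and $n\ge2$, then for every law of $W$, with probability at least $1-C/\log n$,*
$$|\hat\theta_n-\theta|+\|\hat\mu_n-\mu\|_1\le C\Bigl(\frac{\log n}{\sqrt n}\Bigr)^{\alpha(\varepsilon,\varepsilon_0)}.$$

*Proof.* Write $\delta=|\theta-\theta'|$ and $\Delta=\Delta(\theta,\theta')$. Since $(\mu'-\mu)(I-\Pi)=\mu'(\Pi'-\Pi)$, we have $\|\mu-\mu'\|_1\le C\delta$. It therefore suffices to bound $\delta$, and we may assume $\delta>0$.

Fix $\Pi_0\in\mathcal K$ and a direction $v_0$. The test $G_k$ of Proposition 3.4 has length $L=kN+2$ and size at most $C^k$. Each of its probes has at least $k$ non-blank entries. Suppose that $\theta$ and $\theta'=\theta+\delta v$ are close to $\theta_0$, and that $v$ is close to $v_0$. Lemma 3.2 gives $|\phi_\theta|\le C^k$ and, for all $w,w'$,
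$$\mathbb E_{\theta,w}\phi_\theta\le C^k\bar\varepsilon^k,\qquad\mathbb E_{\theta',w'}\phi_\theta\ge2^{-k}\delta-C^k(\bar\varepsilon^k+\delta^2).$$
These inequalities pass to the convex hulls $\mathcal M_L(\theta)$ and $\mathcal M_L(\theta')$, whose distance is at most $q^{2L}\Delta$.

Cover the product of $\mathcal K$ and the unit sphere by finitely many such neighbourhoods. We obtain $K\ge2$ and $\delta_0,\varepsilon_1>0$ such that
$$\delta\le K^k(\delta^2+\bar\varepsilon^k+\Delta)\qquad\text{for all }k\ge1,\tag{4.1}$$
provided $\delta\le\delta_0$ and $\bar\varepsilon\le\varepsilon_1$. We may assume $\delta_0\le(9K)^{-2}$.

Contamination moves the law of two consecutive observations by at most $4\bar\varepsilon$, and $\mu$ is bounded below on $\mathcal K$. Hence $\delta\le C_0(\bar\varepsilon+\Delta)$ for some $C_0$. Put
$$\varepsilon_0=\min\{\varepsilon_1,\ K^{-3},\ \delta_0/(2C_0)\}.$$
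If $\Delta\ge\delta_0/(2C_0)$, then (i) is trivial. Otherwise $\delta\le\delta_0$, and (4.1) applies.

Let $k$ be the least integer with $(K\bar\varepsilon)^k\le\delta/3$, and put $\gamma=\log K/\log(1/(K\bar\varepsilon))\le1/2$. Minimality of $k$ gives $K^k\le3K\delta^{-\gamma}$, and so $K^k\delta^2\le\delta/3$. Thus (4.1) yields $\delta^{1+\gamma}\le9K\Delta$. Since
$$\frac1{1+\gamma}=\alpha(\bar\varepsilon,1/K)\ge\alpha(\bar\varepsilon,\varepsilon_0),$$
this proves (i).

For (ii), condition on $W$. The mean of $\hat P_L$ belongs to $\mathcal M_L(\theta)$. The chain mixes geometrically, uniformly on $\mathcal K$, so each word frequency has variance at most $CL/n$. Hence
$$\mathbb E\max_{L\le n}q^{-2L}\operatorname{dist}\bigl(\hat P_L,\mathcal M_L(\theta)\bigr)\le C\sum_{L\ge1}q^{-L}\sqrt{L/n}\le\frac{C}{\sqrt n}.$$
So $\theta$ is feasible with probability at least $1-C/\log n$. On that event, $\hat\varepsilon_n\le\varepsilon$ and $\Delta(\theta,\hat\theta_n)\le2\log n/\sqrt n$; the lengths $L>n$ satisfy this bound trivially. Apply (i) with $\bar\varepsilon=\varepsilon$. ∎

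**Remark 4.1.** Patches are also covered. Suppose that $Z$ is only stationary, with its past up to time $0$ independent of its future from a known time $m$. Then $(Y_{mt})$ and $(Y_{(m+1)t})$ follow Model A with the admissible matrices $\Pi^m$ and $\Pi^{m+1}$. For small $\varepsilon$ we recover both, and hence $\Pi$.

### 4.2. Lower bounds

We now show that neither the threshold nor the loss in the exponent can be removed in general. Put $\Pi_s=\Pi+s\mathbf 1\ell$, and let $\mu_s$ be its invariant law.

**Theorem 4.2.** *Suppose that $|\Pi(x,y)-1/q|\le\rho$ for all $x,y$, and that $\varepsilon_+=10^5q^3\rho$ lies in $(0,1)$. Let $0<\varepsilon<1$ be known. For every $n$ and every estimator $\tilde\mu_n$, there are $s\in[0,\varepsilon/(384q)]$ and a stationary sequence $W$ such that, in Model A with matrix $\Pi_s$,*
$$\mathbb P\Bigl(\|\tilde\mu_n-\mu_s\|_1\ge\frac{\varepsilon}{1536\,q}\,n^{-\alpha(\varepsilon,\varepsilon_+)/2}\Bigr)\ge\frac14.$$
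*If $\varepsilon\ge\varepsilon_+$, then $\Pi$ and $\Pi_{\varepsilon/(384q)}$ give exactly the same law of $Y$ for suitable stationary outliers.*

*Proof.* For a shift-invariant complex family $\omega=(\omega_A)$, put
$$\|\omega\|_*=\sum_{A\ni0}(2q)^{|A|}\|\omega_A\|_\infty .$$
Let $u_A=\mathbb I\{|A|=1\}/q$ be the cumulants of a uniform i.i.d. sequence.

**Step 1: processes with given cumulants.** Let $\|\omega\|_*\le1$, and define $P_A$ by (2.2) with cumulants $u+\omega$. Then
$$P_A\neq0,\qquad|qP_A/P_{A\setminus t}-1|\le\tfrac12\qquad(t\in A).\tag{4.2}$$
This is the induction of Gruber and Kunz (1971). We have
$$P_A=\frac1qP_{A\setminus t}+\sum_{t\in B\subset A}\omega_BP_{A\setminus B},$$
and the induction hypothesis gives $|P_{A\setminus B}/P_{A\setminus t}|\le(2q)^{|B|-1}$. This proves (4.2).

If, moreover, each $\omega_A$ is real and sums to zero in each coordinate, then the $P_A$ are positive and consistent. They then define a stationary process.

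**Step 2: cumulants of the chain.** Let $\kappa^s$ be the cumulants of the chain with matrix $\Pi_s$, extended to complex $|s|\le1/2$. Write $\Pi_s=\mathbf 1\pi_s+R$, where $\pi_s=\mathbf 1^\top/q+s\ell$. Then $\|\pi_s\|_1\le2$ and $\|\nu R\|_1\le q\rho\|\nu\|_1$ for all $\nu$. In particular $\|\mu_s\|_1\le3$.

Let $A$ have diameter $j$. Start from $\mu_s$ at time $\min A$, and replace $R$ by $\zeta_iR$ in the $i$-th of the $j$ transitions, where $|\zeta_i|\le1/(8q\rho)$. Consider the recursion (3.2) with $a=1$, indicator functions and $|z_t|\le1/6$. If $\|\nu_t\|_1\le3$, its denominator is within $1/2$ of $1$ and $\|\nu_{t+1}\|_1\le2+7/8$. So $|\log F|\le|A|$, and Cauchy's estimate bounds the cumulant by $12^{|A|}$.

When some $\zeta_i=0$, the function $F$ factorizes and the cumulant vanishes. Schwarz's lemma in each $\zeta_i$, and then in $s$, gives
$$|\kappa_A^s|\le12(96q\rho)^j,\qquad|\kappa_A^s-\kappa_A^0|\le48|s|(96q\rho)^j.$$
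At most $4^j$ sets of diameter $j$ contain $0$. Also $|\mu(y)-1/q|\le\rho$. It follows that
$$\|\kappa^0-u\|_*\le\tfrac12,\qquad\bigl\|(\kappa^s-\kappa^0)\,\mathbb I\{\operatorname{diam}=j\}\bigr\|_*\le96q|s|\,(\varepsilon_+/2)^j.\tag{4.3}$$

**Step 3: two hypotheses.** Under the first, the matrix is $\Pi$ and $W$ is uniform i.i.d. Under the second, the matrix is $\Pi_s$ with
$$s=\frac{\varepsilon}{384q}\min(1,\varepsilon/\varepsilon_+)^{k-1},$$
and $W$ has cumulants
$$u_A-(a/\varepsilon)^{|A|}(\kappa^s_A-\kappa^0_A)\,\mathbb I\{\operatorname{diam}A<k\}.$$
By (4.3), this perturbation of $u$ has norm at most $1/2$, so $W$ exists by Step 1. By (2.3), the cumulants of $Y$ under the two hypotheses are $u+\omega$ and $u+\omega+\chi$, where
$$\omega_A=a^{|A|}(\kappa^0_A-u_A),\qquad\chi_A=a^{|A|}(\kappa^s_A-\kappa^0_A)\,\mathbb I\{\operatorname{diam}A\ge k\}.$$

If $\varepsilon\ge\varepsilon_+$, take $k=\infty$ and $s=\varepsilon/(384q)$. The two laws then coincide.

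If $\varepsilon<\varepsilon_+$, then (4.3) gives $\|\chi\|_*\le\varepsilon^k/2$. So (4.2) holds for $\omega+\zeta\chi$ whenever $|\zeta|\le\varepsilon^{-k}$. By Schwarz's lemma in $\zeta$, the conditional probabilities of $Y_t$ given $Y_1,\dots,Y_{t-1}$ differ by at most $\varepsilon^k/q$ under the two hypotheses. They are at least $1/(2q)$. Hence the Kullback–Leibler divergence between the two samples is at most $2n\varepsilon^{2k}$.

Take the least $k$ with $\varepsilon^k\le1/(2\sqrt n)$. By Pinsker's inequality, the total variation distance is at most $1/2$. Minimality of $k$ gives
$$s\ge\frac{\varepsilon}{768q}\,n^{-\alpha(\varepsilon,\varepsilon_+)/2}.$$

In both cases $(\mu_s-\mu)(I-\Pi)=s\ell$, so $\|\mu_s-\mu\|_1\ge s$. Under one of the two hypotheses, the estimator therefore errs by at least $s/2$ with probability at least $1/4$. ∎

**Remark 4.2.** On vectors of mass zero, $\Pi_s$ acts as $\Pi$ does. If $\Pi$ is invertible, then $\{\Pi_s:0\le s\le1/(384q)\}$ is a compact set of admissible matrices, and both theorems apply to it. For small $\varepsilon$, its minimax rate lies between $n^{-\alpha(\varepsilon,\varepsilon_+)/2}$ and $n^{-\alpha(\varepsilon,\varepsilon_0)/2}$, up to a logarithmic factor. In particular, the root-$n$ rate is unattainable there for every $\varepsilon>0$.

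## 5. Bootstrapping contaminated Harris chains

We now turn to Model B. Short memory of the outliers restores the root-$n$ rate and removes the threshold.

### 5.1. Preliminary assumptions and remarks

Let $H$ be the law of $W_0$ given $Z_0=1$ (arbitrary if $\varepsilon=0$). Fix a bounded measurable $\varphi:E\to\mathbb R^J$ whose first coordinate is $1$. Put
$$U_t=\varphi(Y_{t-m})\varphi(Y_{t+m})^\top,\qquad\Sigma=\mathbb EU_0,\qquad b_\pm(x)=\mathbb E[\varphi(Y_{\pm m})\mid X_0=x].$$
We use the following conditions.

**(B1)** The matrix $\Sigma$ has rank at least $3$.

**(B2)** The chain $X$ is Harris recurrent and geometrically ergodic.

**(B3)** There are bounded versions of $b_\pm$ with first coordinate $1$, estimators $\hat b_\pm$ computed from $n$ observations, and $\gamma\in(0,1/2)$, such that
$$\|\hat b_\pm-b_\pm\|_\infty=O_{\mathbb P}(n^{-\gamma}),\qquad\|\hat b_--b_-\|_{L^2(\mu)}\,\|\hat b_+-b_+\|_{L^2(\mu)}=O_{\mathbb P}(n^{-1/2-\gamma}).$$

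**Remark 5.1.** Averaging over the contamination replaces $\varphi$ by $a\varphi+\varepsilon H(\varphi)$, which is an invertible linear image of $\varphi$. So (B1) concerns only the clean chain. A suitable $\varphi$ exists exactly when $\Pi^{2m}$ has rank at least $3$ on $L^2(\mu)$.

The chain and the contamination at times $-m$, $0$, $m$ are mutually independent. On $\{Z_0=0\}$, the observations $Y_{-m}$ and $Y_m$ are conditionally independent given $X_0$. On $\{Z_0=1\}$, they are independent of $W_0$. This gives the identity of matrix-valued measures
$$\mathbb E[U_0;\,Y_0\in dx]=a\,b_-(x)b_+(x)^\top\mu(dx)+\varepsilon\,\Sigma\,H(dx).\tag{5.1}$$

**Proposition 5.1.** *In Model B under (B1), the law of $(Y_{-m},Y_0,Y_m)$ determines $\varepsilon$ and $\mu$.*

*Proof.* Take two representations (5.1), and pass to densities with respect to a common measure. The density of $\varepsilon H-\varepsilon'H'$, multiplied by $\Sigma$, is a difference of two matrices of rank at most one. By (B1) this density vanishes. Hence $\varepsilon H=\varepsilon'H'$, so $\varepsilon=\varepsilon'$. Since $Y_0$ has law $a\mu+\varepsilon H$ and $a>0$, we get $\mu=\mu'$. ∎

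For $b\neq0$, let $P_b$ be the orthogonal projection onto $b^\perp$. Using the Frobenius inner product and norm, define
$$\Gamma(b,b',\Sigma)=\frac{P_b\Sigma P_{b'}}{\|P_b\Sigma P_{b'}\|^2}.$$
The matrix $\Sigma-P_b\Sigma P_{b'}$ has rank at most $2$. So $\Gamma$ is well defined and smooth wherever $\Sigma$ has rank at least $3$. It satisfies
$$b^\top\Gamma=0,\qquad\Gamma b'=0,\qquad\langle\Gamma,\Sigma\rangle=1.\tag{5.2}$$
By (5.1), the variable $\langle\Gamma(b_-(Y_0),b_+(Y_0),\Sigma),U_0\rangle$ is an unbiased substitute for the unobserved indicator $Z_0$.

**Algorithm 5.2.**

1. Compute $\hat b_\pm$ from the first $n_1=\lfloor n/\log n\rfloor$ observations. Let $\mathbb P_n$ be the empirical law of the triples $(Y_{t-m},Y_t,Y_{t+m})$, $2n_1<t\le n-m$.
2. Regard $U$ as a function of a triple, and functions on $E$ as functions of its middle point. For a law $Q$ on triples, put
$$\omega_Q=1-\bigl\langle\Gamma(\hat b_-,\hat b_+,QU),U\bigr\rangle,\qquad\mu_Q(f)=\frac{Q(f\omega_Q)}{Q(\omega_Q)}.$$
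The estimator is the signed measure $\hat\mu_n=\mu_{\mathbb P_n}$.
3. Resample the triples by the circular block bootstrap, with block length $l_n\to\infty$, $l_n\le n^\gamma$. If $\mathbb P_n^*$ is the resulting empirical law, put $\mu_n^*=\mu_{\mathbb P_n^*}$.

The definitions are arbitrary where these formulas do not make sense. Under (B1)–(B3), this happens with probability tending to zero.

### 5.2. Bootstrap uniform central limit theorems

**Theorem 5.3.** *Assume Model B, with any $\varepsilon<1$ and any $H$, and conditions (B1)–(B3). Let $\mathcal F$ be a countable, uniformly bounded VC-subgraph class. Then $\sqrt n(\hat\mu_n-\mu)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centred Gaussian process $\mathbb G$. Conditionally on the data, $\sqrt n(\mu_n^*-\hat\mu_n)$ converges weakly to $\mathbb G$ in probability.*

*Let $T$ be a real functional, defined near $\mu$ in $\ell^\infty(\mathcal F)$ and Fréchet differentiable at $\mu$. Then $\sqrt n(T(\hat\mu_n)-T(\mu))$ and $\sqrt n(T(\mu_n^*)-T(\hat\mu_n))$ converge, in the same two senses, to $T'_\mu(\mathbb G)$.*

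*Proof.* We use two known results for a stationary sequence with exponentially decaying $\beta$-mixing coefficients and a countable, uniformly bounded VC-subgraph class $\mathcal G$.

- The empirical process converges weakly in $\ell^\infty(\mathcal G)$ to a tight centred Gaussian process (Arcones and Yu (1994)).
- Its circular block bootstrap version converges in probability to the same limit if $l_n\to\infty$ and $l_n=O(n^\gamma)$ with $\gamma<1/2$ (Radulović (1996)).

By (B2), the chain has exponentially decaying $\beta$-mixing coefficients (Nummelin and Tuominen (1982)), and so do the triples. Let $P$ be their common law. By the coupling lemma of Berbee (1979), we may assume that $\hat b_\pm$ are independent of the triples in $\mathbb P_n$. We may also assume $1\in\mathcal F$.

Put
$$\omega=1-\langle\Gamma(b_-,b_+,\Sigma),U\rangle,\qquad\tilde\omega=1-\langle\tilde\Gamma,U\rangle,\qquad\tilde\Gamma=\Gamma(\hat b_-,\hat b_+,\Sigma).$$
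Let $\omega^{ij}$ be the derivative of $\omega$ in $\Sigma_{ij}$. The class $\mathcal G$ of all $f\omega$, $f\omega^{ij}$ and $U_{ij}$, with $f\in\mathcal F$, is a bounded VC-subgraph class (van der Vaart and Wellner (1996), Section 2.6).

Let $Q$ be either $\mathbb P_n$ or $\mathbb P_n^*$. Then $\|Q-P\|_{\mathcal G}=O_{\mathbb P}(n^{-1/2})$ under the joint law of the data and the resampling. Smoothness of $\Gamma$ and (B3) give, uniformly in $f$,
$$\begin{aligned}Q(f\omega_Q)={}&P(f\tilde\omega)+(Q-P)\bigl(f(\tilde\omega-\omega)\bigr)\\&+(Q-P)(f\omega)+\sum_{i,j}P(f\omega^{ij})\,(Q-P)U_{ij}+o_{\mathbb P}(n^{-1/2}).\end{aligned}\tag{5.3}$$

For the first term, (5.1) and (5.2) give
$$P(f\tilde\omega)=a\mu(f)-a\int f\,(b_--\hat b_-)^\top\tilde\Gamma\,(b_+-\hat b_+)\,d\mu=a\mu(f)+O_{\mathbb P}(n_1^{-1/2-\gamma}).$$
The error is $o_{\mathbb P}(n^{-1/2})$.

For the second term, condition on $\hat b_\pm$ and put $\psi=\tilde\omega-\omega$, so that $\|\psi\|_\infty=O_{\mathbb P}(n_1^{-\gamma})$. For $N$ i.i.d. observations from any law, the expected supremum of the centred averages of $f\psi$ is at most $C\|\psi\|_\infty/\sqrt N$ (van der Vaart and Wellner (1996), Theorem 2.14.1). Split the data into residue classes modulo $\lceil\log^2n\rceil$. Berbee's lemma makes each class i.i.d., outside an event of total probability $o(1)$. Split the bootstrap sample into residue classes modulo $l_n$. Given the data, each of these is i.i.d. with law $\mathbb P_n$. Hence the second term is uniformly
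$$O_{\mathbb P}\Bigl(n_1^{-\gamma}\sqrt{(l_n+\log^2n)/n}\Bigr)=o_{\mathbb P}(n^{-1/2}).$$

The two remaining main terms of (5.3) form $\mathcal L(Q-P)(f)$, for a bounded linear map $\mathcal L:\ell^\infty(\mathcal G)\to\ell^\infty(\mathcal F)$. Dividing by the same expansion for $f=1$ gives, uniformly in $f$,
$$\mu_Q(f)-\mu(f)=a^{-1}\bigl\{\mathcal L(Q-P)(f)-\mu(f)\,\mathcal L(Q-P)(1)\bigr\}+o_{\mathbb P}(n^{-1/2}).$$
Apply this to both choices of $Q$, subtract, and use the two quoted results. This proves the first assertion.

Both $\hat\mu_n$ and $\mu_n^*$ are within $O_{\mathbb P}(n^{-1/2})$ of $\mu$. The remainders in the Fréchet expansions are therefore $o_{\mathbb P}(n^{-1/2})$, which proves the second assertion. ∎

The next proposition, proved in the Appendix, verifies the assumptions without any regularity of $H$.

**Proposition 5.4.** *Assume Model B and (B1). Suppose that $E=[0,1]^d$ and that the transition density is positive and of Hölder class $C^s$ on $E^2$, with $s>d/2$. Then (B2) and (B3) hold, with $\gamma=(2s-d)/(4s+2d)$.*

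## 6. Conclusion

For independent data, a fixed proportion of outliers imposes a fixed worst-case bias. For every admissible finite chain, we have shown that this bias disappears below a positive contamination rate, provided the outliers are randomly placed and oblivious. For nearly uniform chains, the loss in the exponent has order $1/\log(1/\varepsilon)$, and the bias returns above a second threshold. With short-memory outliers and conditions (B1)–(B3), root-$n$ bootstrap inference about the clean law is possible for Harris chains at every contamination rate below one.

The proof does not give a sharp value of $\varepsilon_0$, and we make no claim about the computational cost of Algorithm 3.1. We have not extended Theorem 4.1 to general state spaces. Outliers that depend on the clean path, such as additive outliers, lie outside both models.

## Appendix

**Proof of Lemma 3.3.** Let $\mathfrak g$ be the generated algebra and $\mathfrak g_0$ its reduction modulo $\eta$. Fix $t$ such that $\Pi^t$ has positive entries.

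We first show that $\mathfrak g_0=\mathfrak{sl}_q$. Since $\mathfrak g_0$ contains the traceless diagonal matrices, it is spanned by them and by a set of matrix units $E_{xy}$. Suppose that $E_{x_0y_0}\notin\mathfrak g_0$ for some $x_0\ne y_0$. Let $V$ be the span of $e_{y_0}$ and of the basis vectors $e_x$ with $E_{xy_0}\in\mathfrak g_0$. Closure under brackets shows that $V$ is invariant under $\mathfrak g_0$. All its vectors vanish at $x_0$.

The space $\Pi^{-t}V$ is then invariant under the traceless diagonal matrices, so it contains some $e_y$. But $\Pi^te_y$ has positive entries and cannot lie in $V$. Hence $\mathfrak g_0=\mathfrak{sl}_q$.

Next, $\{B:\eta B\in\mathfrak g\}$ is an ideal of the simple algebra $\mathfrak{sl}_q$. If it is the whole algebra, we are done. Otherwise it is zero, and $\mathfrak g$ is the graph of a derivation of $\mathfrak{sl}_q$. Every such derivation is inner, so
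$$\mathfrak g=\{B+\eta[Q,B]:B\in\mathfrak{sl}_q\}$$
for some matrix $Q$.

The generators with exponent $0$ give $\dot aD=[Q,D]$. The right side has zero diagonal, so $\dot a=0$ and $Q$ is diagonal. Write $\tilde\Pi^j=\Pi^j+\eta R_j$. The generators with exponent $j$ show that $\Pi^{-j}(R_j-Q\Pi^j)$ commutes with every $D$. Thus
$$R_j=Q\Pi^j+\Pi^jQ_j,\qquad Q_j\text{ diagonal}.$$
Substituting this into $R_{t+1}=R_1\Pi^t+\Pi R_t$ gives
$$(Q+Q_1)\Pi^t=\Pi^t(Q_{t+1}-Q_t).$$
Since $\Pi^t$ has no zero entry, $Q+Q_1=cI$ for a scalar $c$. Therefore $\dot\Pi=[Q,\Pi]+c\Pi$.

The condition $\dot\Pi\mathbf 1=0$ now reads $(I-\Pi)Q\mathbf 1+c\mathbf 1=0$. Applying $\mu$ gives $c=0$. Irreducibility then makes $Q\mathbf 1$ constant, so $Q$ is scalar and $\dot\Pi=0$. This contradicts $(\dot a,\dot\Pi)\neq0$. ∎

**Proof of Proposition 5.4.** The chain satisfies Doeblin's condition, which gives (B2). Together with the finite dependence of the contamination, it also gives
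$$\operatorname{Var}(\mathbb P_n\psi)\le CP\psi^2/n$$
for every square-integrable function $\psi$ of a triple. In this proof, $\mathbb P_n$ uses all available triples.

The density $\pi$ of $\mu$ is positive and of class $C^s$, and $b_\pm$ have $C^s$ versions. So $R=a\pi b_-b_+^\top$ is $C^s$, has rank one, and $R_{11}$ is bounded below.

Partition $E$ into cubes of side $h\asymp n^{-1/(2s+d)}$. Let $K(x,y)$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree $\lfloor s\rfloor$. Put
$$\hat M(x)=\mathbb P_n\bigl(K(x,\cdot)U\bigr),\qquad\hat\Sigma=\mathbb P_nU,\qquad c(x)=\varepsilon\int K(x,y)H(dy).$$
By (5.1), $\mathbb E\hat M(x)=R(x)+c(x)\Sigma+O(h^s)$ uniformly in $x$.

On a cube $A$, the variance bound gives
$$\mathbb E\sup_A\|\hat M-\mathbb E\hat M\|^2\le Ch^{-2d}\,\mathbb P(Y_0\in A)/n.$$
Also $\sup_A|c|\le Ch^{-d}H(A)$ and $\|\hat\Sigma-\Sigma\|=O_{\mathbb P}(n^{-1/2})$. Hence the error $e(x)=\|\hat M(x)-R(x)-c(x)\hat\Sigma\|$ is at most $Ch^s+e_A$ on $A$, where $\sum_Ae_A^2=O_{\mathbb P}(h^{-2d}/n)$. It follows that
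$$\|e\|_\infty=O_{\mathbb P}(h^s+h^{-d}n^{-1/2})=O_{\mathbb P}(n^{-\gamma}),\qquad\|e\|_{L^2(\mu)}^2=O_{\mathbb P}(h^{2s}+h^{-d}/n)=O_{\mathbb P}(n^{-1/2-\gamma}).$$

Let $(\hat R(x),\hat c(x))$ minimize $\|\hat M(x)-R'-c'\hat\Sigma\|$ over real $c'$ and matrices $R'$ of rank at most one. Then
$$\|\hat R-R+(\hat c-c)\hat\Sigma\|\le2e.$$
Since $\hat R-R$ has rank at most two, $|\hat c-c|\,\sigma_3(\hat\Sigma)\le2e$, where $\sigma_3$ is the third singular value. By (B1), with probability tending to one, $\|\hat R-R\|\le Ce$ everywhere. Take $\hat b_-$ and $\hat b_+$ to be the first column and the first row of $\hat R/\hat R_{11}$. They satisfy (B3). ∎
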